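# The Exact Price of One-Sided Feedback in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic one-sided full-information bandit, playing arm $i\in[K]$ reveals the rewards of arms $i,\dots,K$. The known regret bounds nearly match those for full information, and we ask whether the hidden rewards cost anything at all. They cost exactly a factor of two. As $K\to\infty$ and $T/\ln K\to\infty$, the smallest regret that can be guaranteed over $T$ rounds with probability tending to one is $(1+o(1))\sqrt{2T\ln K}$, against $(1+o(1))\sqrt{(T\ln K)/2}$ with full information. Our algorithm allows arbitrary dependence between arms and sweeps the arms repeatedly at a falling level. Returning to smaller arms, which elimination algorithms never do, is unavoidable: to come within a factor $1+\varepsilon$ of the optimum, it is necessary and sufficient to decrease the arm $\Theta(\log(1/\varepsilon))$ times. For expected regret, we show that the price lies between $(1+\sqrt3)/2$ and $2$.

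## 1 Introduction

A learner who repeatedly chooses among $K$ arms with rewards in $[0,1]$, and who sees every reward, can guarantee regret
$$U=\sqrt{(T\ln K)/2}$$
over $T$ rounds. This constant is asymptotically optimal [3]. A learner who sees only the reward of the chosen arm must pay for information, and the regret becomes polynomial in $K$.

One-sided feedback [4] lies between these cases: arm $i$ reveals the rewards of all arms $j\ge i$. It arises when a seller sets a reserve price and sees only the bids above it. Zhao and Chen [16] studied the stochastic version. Their algorithm ELIM discards arms that look bad and plays the smallest remaining arm, and its expected regret is at most $4\sqrt{2T\ln(KT^2)}+3$. Their lower bound $\Omega(\sqrt{T\log K})$ is proved for full information, so it makes no use of the hidden rewards. ELIM also never moves to a smaller arm, which means that the seller never lowers the reserve.

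These results suggest two questions. Is one-sided feedback any worse than full information? And does a seller lose anything by never lowering the reserve? We answer both.

1. The minimax high-probability regret is $(2+o(1))U$, twice the full-information value (Corollary 1). The upper bound holds for all joint reward distributions, and the lower bound uses independent Bernoulli arms.
2. Regret $(2+\varepsilon)U$ can be guaranteed with $O(\log(1/\varepsilon))$ moves to a smaller arm, and this order is necessary (Theorems 2 and 4). In particular, no choice of confidence radius makes ELIM optimal.

The factor two has a short explanation. Measure time in units of $T$ and rewards in units of $U/T$. Suppose that the means rise slowly with the index, up to level $0$. An arm of mean $h$ can hide among the arms of mean $-g$ until they have been observed for time $(h+g)^{-2}$, and they can be observed only by playing arms that are at least as bad. Ruling out every such arm therefore costs $\int_0^\infty(h+g)^{-2}dg=1/h$. A slightly worse arm may still be missed, which costs another $h$. The total is $h+1/h\ge2$. The main work is to attain this value without knowing the means, their order or their dependence.

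### 1.1 Related Work

**One-sided and graph feedback:** The closest work is [16]. Han, Zhou and Weissman [10] use a similar elimination rule for first-price auctions. One-sided feedback is the feedback graph [14] given by a transitive tournament with self-loops. General results for feedback graphs [1, 8, 9, 13] determine minimax regret up to constant or logarithmic factors. Recently, Cesa-Bianchi et al. [5] showed that all tournaments retain the full-information rate up to polylogarithmic factors, even with switching costs. Wu, György and Szepesvári [15] obtain the sharp coefficient of $\log T$ for a fixed Gaussian instance, which is a different regime. To our knowledge, no earlier result separates the stochastic minimax regret under one-sided feedback from that under full information.

**Monotone arm sequences:** Chen [7] and Jia, Li and Ravi [12] show that monotone play changes the regret exponent in continuum-armed bandits. Under one-sided feedback it affects the leading constant, and we determine how many reversals remove the loss.

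**Borrowed techniques:** Our warm-up phase is ELIM with a radius in the style of MOSS [2]. Playing arms until they fall below a common decreasing level recalls the prevailing-charge view of the Gittins index [17]. We use the Lindeberg argument with a soft maximum, as in Chatterjee [6], and the truncated second moment method from sparse detection [11].

## 2 Model

**Definition 1 (One-sided bandit).** An instance is a distribution $\nu$ on $[0,1]^K$. In round $s$, a vector $X^{(s)}\sim\nu$ is drawn independently of the past. The learner, who knows $K$ and $T$ and may randomize, chooses $I_s\in[K]$ and then observes $X^{(s)}_j$ for all $j\ge I_s$.

Let $\mu_i$ be the mean of arm $i$, let $i^*$ be a best arm, and let $\Delta_i=\mu_{i^*}-\mu_i$.

**Definition 2 (Regret and descents).** The regret is the random variable $R=\sum_{s\le T}\Delta_{I_s}$, whose expectation is the pseudo-regret of [16]. The minimax regret at confidence $1-\delta$ is
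$$V_\delta=\inf\{x:\text{ some algorithm has }\Pr\nolimits_\nu\{R>x\}\le\delta\text{ for all }\nu\}.$$
We write $V_\delta^{\rm full}$ for the same quantity when all rewards are observed. A *descent* is a round $s$ with $I_{s+1}<I_s$.

Put $L=\ln K$ and $\rho=\sqrt{L/(2T)}$, so that $U=T\rho$. Limits are taken along an arbitrary sequence of pairs $(K,T)$ with
$$K\to\infty,\qquad T/L\to\infty.\tag{1}$$
No other relation between $K$ and $T$ is assumed. "Eventually" means far enough along this sequence, uniformly in $\nu$.

## 3 Algorithm and Regret Analysis

### 3.1 Sweeping Algorithm

The algorithm has parameters $\varepsilon\in(0,1/64]$ and an integer $M\ge16$, and it uses the constant $\kappa=2^{-12}$. A short warm-up selects a set $S$ of arms and an initial level $\theta$. The main phase consists of $M$ batches of $T/M$ rounds, with one arm played in each batch. We may round $T$ up to a multiple of $M$, which changes $U$ by a factor $1+o(1)$. The two phases together exceed the horizon, and stopping at the horizon only lowers the regret.

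In the main phase, the *time* $t\in[0,1]$ is the fraction of batches used, and $\bar X$ is the average reward collected so far in this phase. We let $\hat\mu_i$ be the average of all main-phase observations of arm $i$, with $\hat\mu_i=+\infty$ if there are none.

> **Pass($\theta$).** For each $i\in S$ in increasing order: while $\hat\mu_i>\theta$, play $i$ for one batch.
>
> **Algorithm 1: SWEEP.**
>
> 1. *Warm-up.* Set $S=[K]$, $T_0=\lceil\varepsilon^2T\rceil$ and $r_n=\sqrt{2\ln(KT/n)/n}$. In round $n=1,\dots,T_0$, play $\min S$, then delete from $S$ every arm whose empirical mean is more than $2r_n$ below the largest one in $S$. At the end, let $\theta$ be the largest empirical mean in $S$ plus $2r_{T_0}$, and discard the samples.
> 2. Run Pass($\theta$).
> 3. While $t<1-\varepsilon$ and $\theta-\bar X>2\rho$:
>    - Set $\bar t=\max(t,\varepsilon^2)$ and $d=\kappa(1-t)/\sqrt{\bar t}$, and start Pass($\theta-d\rho$).
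>    - If the pass starts at a time $t\le\kappa$ and is still running at time $4\bar t$, *abandon* it at the end of the current batch and keep $\theta$.
>    - If the pass completes, set $\theta\leftarrow\theta-d\rho$.
> 4. *Commit.* Find the batch with the largest collected reward and play its arm until the end.

Samples are kept from one pass to the next. The abandoning and committing rules serve to keep the number of passes small.

**Theorem 1 (Regret bound).** *For every $\varepsilon\in(0,1/64]$ and every sufficiently large $M$, there is $a=a(\varepsilon,M)>0$ such that eventually, for every $\nu$, SWEEP satisfies*
$$\Pr\{R>(2+20\varepsilon)U\}\le K^{-a}\qquad\text{and}\qquad \mathbb E R\le(2+20\varepsilon)U.$$

**Theorem 2 (Number of descents).** *In the same setting, with probability at least $1-K^{-a}$, SWEEP makes at most $C\ln(1/\varepsilon)$ descents, where $C$ is an absolute constant.*

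### 3.2 Proof of Theorem 1

An arm whose mean is $x\rho$ below the level can stay above the level for time at most about $x^{-2}$. Applied to each pass separately, this bound charges for the same exploration many times. We show that a completed pass also gives a *lower* bound on the number of samples of each arm, in terms of a width that measures the noise of similar arms to its left. The two bounds then telescope over the passes.

We begin with the warm-up. The proof of the following lemma is in Appendix A.1.

**Lemma 1.** *Eventually, there is an event $\mathcal W$, determined by the warm-up rounds, with $\Pr\{\neg\mathcal W\}\le3/K$ and $\mathbb E[R\mathbf 1_{\neg\mathcal W}]=O(U/K)$. On $\mathcal W$, the warm-up has regret at most $17\varepsilon U$ and ends with*
$$i^*\in S,\qquad \max_{i\in S}\Delta_i\le9\rho/\varepsilon,\qquad \rho/\varepsilon\le\theta-\mu_{i^*}\le7\rho/\varepsilon.$$

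Condition on a warm-up in $\mathcal W$. **For the rest of Section 3, we subtract $\mu_{i^*}$ from all rewards and levels, and measure them and the gaps in units of $\rho$.** Thus arm $i\in S$ has mean $-\Delta_i\in[-9/\varepsilon,0]$. We write $R(t)$ for the integral of the played gap up to time $t$, which is the main-phase regret in units of $U$.

Let $\tau=1/M$ and $\gamma=M^{-3}$. Divide $S$ into *classes* according to $\lfloor\Delta_i/\gamma\rfloor$, and let $P_i$ be the set of arms $j\le i$ in the class of $i$. Let $\Gamma$ be a centered Gaussian vector with the covariance matrix of $\nu$. The *width* of arm $i$ is
$$w_i=\frac{\mathbb E\max_{j\in P_i}\Gamma_j}{\sqrt{L/2}}.$$
Every coordinate of $\Gamma$ has variance at most $1/4$, so $0\le w_i\le1$.

For a nonempty set $A$ of batches, define $Z_j(A)$ by writing the average reward of arm $j$ over these batches, observed or not, as
$$-\Delta_j+Z_j(A)/\sqrt{|A|\tau}.$$
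Let $A_i$ be the set of batches in which arm $i$ has been observed so far, and let $n_i=|A_i|\tau$. After the first batch, all $i\in S$ have $n_i\ge\tau$ and
$$\hat\mu_i=-\Delta_i+Z_i(A_i)/\sqrt{n_i}.\tag2$$

**Definition 3.** The sampling is *nice* if the following hold.

- (N1) $|\max_{j\in P_i}Z_j(A)-w_i|\le\gamma$ for all $i\in S$ and all nonempty $A$.
- (N2) $|Z_{i^*}(A)|\le\gamma$ for all nonempty $A$.
- (N3) $|Z_i(\{k\})|\le\gamma$ whenever arm $i$ is played in batch $k$.

**Lemma 2.** *There is $a'=a'(\varepsilon,M)>0$ such that, eventually, the sampling is nice with probability at least $1-K^{-a'}$.*

The proof is in Appendix A.2. From now on we assume that the sampling is nice, and the argument is deterministic.

**Lemma 3.** *If a pass at level $\theta$ completes, then $\theta\ge-\tau$, and from that moment on*
$$w_i\le\sqrt{n_i}\,(\theta+\Delta_i+\tau)\qquad\text{for all }i\in S.$$

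*Proof.* Counts only increase, so it suffices to consider the moment of completion. A pass does not observe an arm after moving beyond it. Hence $\hat\mu_j\le\theta$ for all $j\in S$. By (2) and (N2), $\theta\ge-\gamma\sqrt M\ge-\tau$.

Start with $k=i$, and let $j$ maximize $Z_j(A_k)$ over $P_k$. Since $j\le k$, we have $A_j\subseteq A_k$. If the inclusion is strict, two applications of (N1) give
$$w_k\le Z_j(A_k)+\gamma\le w_j+2\gamma,$$
and we repeat with $j$ in place of $k$. After at most $M-1$ repetitions we have $A_j=A_k$. Then
$$w_k\le\gamma+Z_j(A_j)\le\gamma+\sqrt{n_j}\,(\theta+\Delta_j).$$
Here $n_j\le n_i$ and $\Delta_j\le\Delta_i+\gamma$. Since $\theta+\Delta_i+\gamma\sqrt M\ge0$, we obtain
$$w_i\le2M\gamma+\sqrt{n_i}\,(\theta+\Delta_i+\gamma\sqrt M)\le\sqrt{n_i}\,(\theta+\Delta_i+3M^{3/2}\gamma).$$
Finally, $3M^{3/2}\gamma\le\tau$. ∎

Every completed pass after the first lowers $\theta$ by at least $\kappa\varepsilon$, and $\theta$ stays in $[-\tau,7/\varepsilon]$. Every abandoned pass at least quadruples $\bar t$. So the number of passes is bounded by a function of $\varepsilon$ alone. We write $o_M(1)$ for an error bounded by a function of $(\varepsilon,M)$ that vanishes as $M\to\infty$ with $\varepsilon$ fixed.

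A *chain* is a sequence of passes, with levels $\theta_1>\dots>\theta_k$, in which the $(j-1)$-th is the last completed pass before the $j$-th. The final pass need not complete. We let $\theta_0$ be the level of the last completed pass before the chain, or $\infty$ if there is none. The *drop* of the chain is $Y=\theta_0-\theta_k$.

**Lemma 4.** *Consider a chain with drop $Y$ and total duration $\ell$. Fix $\omega\le1$, and count only its plays of arms with $w_i\le\omega$.*

*(a) Uniformly in $x\ge M^{-1/4}$, the time spent on arms with $\theta_k+\Delta_i\ge x$ is at most*
$$\omega^2\big(x^{-2}-(x+Y)^{-2}\big)+o_M(1)\le\min\{\omega^2x^{-2},\,2Yx^{-3}\}+o_M(1).$$

*(b) The time integral of $(\theta_k+\Delta_i)_+$ over the counted plays is at most*
$$\min\{2\omega\sqrt\ell,\ 2Y^{1/3}\ell^{2/3}\}+o_M(1).$$

*Proof.* In pass $j$, consider the last batch counted in (a), if there is one. Let $i$ be its arm, and put $y=\theta_j+\Delta_i\ge x+\theta_j-\theta_k$. Just before this batch we have $\hat\mu_i>\theta_j$. Unless $n_i=0$, (2) and (N1) give $y\le w_i/\sqrt{n_i}+\tau$. In either case,
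$$n_i\le w_i^2(y-\tau)^{-2}.$$
At the start of the pass, Lemma 3 gives
$$n_i\ge w_i^2(y+\theta_{j-1}-\theta_j+\tau)^{-2},$$
which is trivial if $\theta_{j-1}=\infty$. All earlier batches of this pass observe arm $i$. The time counted in this pass is therefore at most
$$\tau+\omega^2\big[(y-\tau)^{-2}-(y+\theta_{j-1}-\theta_j+\tau)^{-2}\big].$$
The bracket decreases in $y$, so we may put $y=x+\theta_j-\theta_k$. Removing $\tau$ from the bracket changes it by $O(\tau/x^3)=O(M^{-1/4})$. The sum over $j$ now telescopes, which proves (a).

For (b), integrate (a) over $x\in[M^{-1/4},16/\varepsilon]$. Smaller $x$ contribute at most $M^{-1/4}$. Then use
$$\int_0^\infty\min\{\ell,\omega^2x^{-2}\}\,dx=2\omega\sqrt\ell,\qquad\int_0^\infty\min\{\ell,2Yx^{-3}\}\,dx=\tfrac32(2Y)^{1/3}\ell^{2/3}.\qquad∎$$

When a pass ends at time $t$, let $\theta$ be the level of the last completed pass, and define
$$Q=\theta t+R(t).$$
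This is the regret so far against an imaginary arm of mean $\theta$. By Lemma 3, $R(t)\le Q+\tau$.

**Lemma 5.** *For large $M$, the following hold whenever a pass completes or is abandoned.*

1. *If no pass has been abandoned so far, then $Q\le2\sqrt t+o_M(1)$.*
2. *Otherwise $R(t)\le4/5$, and if also $t\ge1/2$, then $Q\le2\sqrt t$.*
3. *If $t\ge\varepsilon^2$, then $\theta\le2/\sqrt t$.*

*Proof.* The completed passes form a chain, so part 1 is Lemma 4(b) with $\omega=1$.

For part 2, consider an abandoned pass with parameters $\bar t\le\kappa$ and $d\le\kappa/\sqrt{\bar t}$, run at level $\theta'-d$. It lasts at least $3\bar t$. Put $x=1/(16\sqrt{\bar t})$. If $\theta'-d\ge x$, Lemma 4(a) bounds its whole duration by $2d/x^3+o_M(1)\le2\bar t+o_M(1)$, a contradiction. Hence
$$\theta'\le x+d\le\frac1{10\sqrt{\bar t}}.\tag3$$
By Lemma 3, every arm with $\Delta_i\le8$ then has
$$w_i\le\sqrt{\bar t}\,(\theta'+9)\le\tfrac1{10}+\tfrac9{64}<\tfrac14.$$

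We split $R(t)$ into three terms, each bounded up to $o_M(1)$.

- Completed passes, on arms with $\Delta_i\le8$, contribute at most $1/2$, by Lemma 4(b) with $\omega=1/4$.
- Completed passes, on the other arms, contribute at most $8\cdot8^{-2}+\int_8^\infty x^{-2}dx=1/4$, by Lemma 4(a).
- An abandoned pass has level at least $-d-\tau$ and duration $\ell\le4\bar t+\tau$. By Lemma 4(b), it contributes at most $2d^{1/3}(4\bar t)^{2/3}+4d\bar t\le\sqrt{\bar t}/2$. Since $\bar t$ at least quadruples between such passes, their total is at most $\sqrt\kappa=1/64$.

Thus $R(t)\le4/5$ for large $M$. If $\theta>1/2$, the same split and Lemma 4(a) give
$$t\le\tfrac14+\tfrac1{64}+4\kappa+o_M(1)<\tfrac12.$$
So $t\ge1/2$ implies $Q\le1/2+4/5\le2\sqrt t$.

For part 3, we may assume $\theta\ge1$. The completed passes take time at most $\theta^{-2}+o_M(1)$. By (3) and $\theta\le\theta'$, every abandoned pass has ended by time $\theta^{-2}/25+\tau$. Therefore $t\le2\theta^{-2}+o_M(1)$, and the claim follows from $t\ge\varepsilon^2$. ∎

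*Proof of Theorem 1.* We first show that $R(1)\le2+2\varepsilon$ for large $M$.

Suppose that the algorithm commits at time $t$. By (N3), the average reward of each batch is within $\tau$ of the mean of its arm. Hence
$$|\bar X+R(t)/t|\le\tau,\tag4$$
and the chosen arm has gap at most $R(t)/t+2\tau$. It follows that $R(1)\le R(t)/t+2\tau$. If the loop ended because $\theta-\bar X\le2$, then $R(t)/t\le2+2\tau$. If it ended because $t\ge1-\varepsilon$, Lemma 5 gives $R(t)/t\le2/\sqrt{1-\varepsilon}+o_M(1)$. Both bounds suffice.

Suppose instead that the batches run out during a pass that started at time $t=1-u$. The first pass lasts at most $\varepsilon^2+o_M(1)$ by Lemma 4(a), and any other pass that starts by time $\kappa$ ends by time $4\kappa+\tau$. So $t>\kappa$ and $d\le u/64$. By Lemma 4(b), the last pass has regret at most
$$2d^{1/3}u^{2/3}+du+o_M(1)\le u+o_M(1).$$
Lemma 5 gives $R(t)\le\max\{2\sqrt t,4/5\}+o_M(1)\le1+t+o_M(1)$. The sum is at most $2+o_M(1)$.

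Adding the warm-up, we have $R\le(2+19\varepsilon)U$ whenever $\mathcal W$ holds and the sampling is nice. Lemmas 1 and 2 give the probability bound. The remaining events contribute $O(U/K)+O(UK^{-a'}/\varepsilon)=o(U)$ to the expectation. ∎

### 3.3 Proof of Theorem 2

A descent can occur only when a pass starts or the algorithm commits. There are $O(\ln(1/\varepsilon))$ abandoned passes. We cover the possible starting times $t$ by $O(\ln(1/\varepsilon))$ windows, and show that $O(1/\kappa)$ completed passes start in each.

*The window $t\le\varepsilon^2$.* Each step is at least $\kappa/(2\varepsilon)$, and $\theta\in[-\tau,7/\varepsilon]$.

*The windows $t\in[s,2s]\cap[0,1/2]$, with $s\ge\varepsilon^2$.* Each step is at least $\kappa/(2\sqrt{2s})$, and $\theta\in[-\tau,2/\sqrt s]$ by Lemma 5.

*The windows $1-t\in[v,2v]$, with $\varepsilon/2\le v\le1/4$.* Each step is at least $\kappa v$. Let the first and last passes of the window start at times $t$ and $t'$. Write $(\theta,Q)$ and $(\theta-Y,Q')$ for the values at these two moments. The passes between these moments form a chain with drop $Y$ and duration at most $v$. By Lemmas 4(b) and 5,
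$$Q'\le Q-Yt+2Y^{1/3}v^{2/3}+o_M(1)\le2\sqrt t-Y/2+2Y^{1/3}v^{2/3}+o_M(1).$$
The algorithm did not commit before the last pass, so (4) gives $Q'\ge2t'-\tau\ge2t-\tau$. Since $2\sqrt t-2t\le1-t\le2v$, for large $M$ we get
$$Y/2\le3v+2Y^{1/3}v^{2/3}.$$
This forces $Y\le27v$, so at most $1+27/\kappa$ passes start in the window. ∎

## 4 Lower Bound

Our hard instances put the arms in increasing order of mean, which [16] identifies as the worst order for ELIM, and hide one better arm among them. The basic tool gives the sharp threshold for hiding one row in a table. Its proof is in Appendix B.

**Lemma 6.** *Let the data consist of side information $\Xi$ and an $m\times n$ binary table. Under $\mathbb P_0$, given $\Xi$, the entries are independent, and those in column $s$ have mean $p_s(\Xi)\in[1/4,3/4]$ with $p_s(1-p_s)\ge v$. The law $\mathbb P_j$ is the same, except that the means in row $j$ are increased by $\sigma$. Suppose that*
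$$m\to\infty,\qquad\sigma\to0,\qquad\limsup\frac{n\sigma^2}{2v\ln m}<1.$$
*Then the total variation distance between $\mathbb P_0$ and $\frac1m\sum_j\mathbb P_j$ tends to $0$. Moreover, $\frac1m\sum_j\mathbb P_j\{j\in F\}\to0$ for every data-dependent set $F\subseteq[m]$ with $|F|\le\ln m$.*

**Definition 4 (Staircase).** Let $J=\lfloor\min(L,T/L)^{1/4}\rfloor$. A staircase begins with $J^2+1$ blocks, called *steps*, of $m=\lfloor K/(2J^2+2)\rfloor$ arms each. From left to right, their *depths* are $J,J-1/J,\dots,1/J,0$. All these arms are independent Bernoulli, with mean $1/2-g\rho$ at depth $g$. The remaining arms form the *tail*. The tail is independent of the steps and may have any joint law with means at most $1/2+\rho$. It is *flat* if all its means equal $1/2$.

By (1), we have $J\to\infty$, $J\rho\to0$ and $\ln m=(1-o(1))L$. For $t\in(0,1]$ and $g\ge0$, define
$$N_t(g)=\frac{\#\{s\le tT:I_s\text{ lies in a step of depth}\ge g\}}T,\qquad D_t=\frac1U\sum_{s\le tT}\Big(\frac12-\mu_{I_s}\Big).$$
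We ignore the $O(1/T)$ effect of rounding $tT$. We always have $D_t\ge-1$, and for a flat tail $D_t=\int_0^\infty N_t(g)\,dg$.

**Lemma 7.** *Fix $t\in(0,1]$, $g\ge0$, $h>0$ and $0<x<(g+h)^{-2}$. A run of any algorithm on a staircase can be coupled with its run on a random instance, with regret $R'$, so that with probability $1-o(1)$,*
$$N_t(g)\le x\quad\Longrightarrow\quad R'\ge(th+D_t-o(1))U.$$

*Proof.* Choose a uniformly random arm in the step of depth $\lceil gJ\rceil/J$, and raise its mean to $1/2+h\rho$. This step is observed only in rounds counted by $N_1(g)$. Generate its rewards from a table, using the next column in each such round. Let $\Xi$ contain all other rewards and the algorithm's random seed.

Apply Lemma 6 to the first $n=\lfloor xT\rfloor$ columns. Here $\sigma=(g+h+o(1))\rho$ and $v=1/4-o(1)$, so
$$n\sigma^2/(2v)=\big(x(g+h)^2+o(1)\big)L.$$
We can therefore couple the two experiments so that $\Xi$ and these columns agree with probability $1-o(1)$. If they agree and $N_t(g)\le x$, then the two runs agree up to round $tT$.

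Let $F$ be the set of arms in the step that are played more than $T/\ln m$ times before column $n+1$ is needed. By Lemma 6, the raised arm lies outside $F$ with probability $1-o(1)$. Its plays then reduce the regret up to round $tT$, which is otherwise at least $(th+D_t)U$, by at most $\sigma T/\ln m=o(U)$. ∎

Call an algorithm *$c$-safe* if $\sup_\nu\Pr_\nu\{R>cU\}\to0$. A safe algorithm must explore every depth.

**Lemma 8.** *Fix $c'>c\ge0$, $t\in(0,1]$ and $G>0$, and put $H_t=(c'-D_t)/t$. If a $c$-safe algorithm is run on a staircase, then with probability $1-o(1)$,*
$$H_t\ge1\qquad\text{and}\qquad N_t(g)\ge(H_t+g)^{-2}\quad\text{for all }g\in[0,G].$$

*Proof.* Let $\zeta=\min\{1,c'-c\}/4$. For multiples $g,h$ of $\zeta$ with $0\le g\le G+\zeta$ and $0<h\le(c'+1)/t$, consider the event
$$\mathcal E_{g,h}=\{N_t(g)\le(g+h+\zeta)^{-2},\ \ h\ge H_t-3\zeta\}.$$
On this event, $th+D_t\ge c'-3\zeta>c$. By Lemma 7 and safety, its probability tends to $0$. So with probability $1-o(1)$, none of these finitely many events occurs.

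If $H_t<1$, round $1-\zeta$ down to a multiple $h$ of $\zeta$. Then $\mathcal E_{0,h}$ occurs, because $N_t(0)\le1$. If $H_t\ge1$ and $N_t(g)<(H_t+g)^{-2}$, round $g$ up to $g'$ and round $H_t-2\zeta$ down to $h$. Then $g'+h+\zeta\le H_t+g$ and $N_t(g')\le N_t(g)$, so $\mathcal E_{g',h}$ occurs. ∎

**Theorem 3 (Regret lower bound).** *No algorithm is $c$-safe for any $c<2$. Moreover, every algorithm has*
$$\sup_\nu\mathbb E_\nu R\ge\Big(\frac{1+\sqrt3}2-o(1)\Big)U.$$
*Both statements hold for independent Bernoulli arms.*

*Proof.* Let the tail consist of independent Bernoulli$(1/2)$ arms. For a $c$-safe algorithm, Lemma 8 gives, with positive probability,
$$c'=H_1+D_1\ge H_1+\int_0^G\frac{dg}{(H_1+g)^2}\ge H_1+\frac1{H_1}-\frac1G\ge2-\frac1G.$$
Let $c'\downarrow c$ and $G\to\infty$.

Now suppose that $\sup_\nu\mathbb E_\nu R\le cU$ along a subsequence. Put $\bar D=\int_0^GN_1(g)\,dg\le\min\{D_1,G\}$. Lemma 7 with $g=0$, $x=1$ and $h\uparrow1$ gives
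$$c\ge1+\limsup\mathbb E\bar D.$$
Since $D_1\ge0$, the same lemma gives $\Pr\{N_1(g)\le(g+h)^{-2}\}\le c/h'+o(1)$ whenever $0<h'<h$. Let $h'\uparrow h$ and integrate the tail probabilities. By Fatou's lemma,
$$\liminf\mathbb E\bar D\ge\int_0^G\!\!\int_c^\infty\Big(1-\frac ch\Big)\frac{2\,dh\,dg}{(g+h)^3}.$$
The right side tends to $1/(2c)$ as $G\to\infty$. Thus $c\ge1+1/(2c)$, which means $c\ge(1+\sqrt3)/2$. ∎

**Corollary 1 (The price is two).** *Under (1), if $\delta\to0$ and $\ln(1/\delta)=o(\ln K)$, then*
$$V_\delta=(1+o(1))\sqrt{2T\ln K},\qquad V^{\rm full}_\delta=(1+o(1))\sqrt{(T\ln K)/2}.$$

*Proof.* The first formula follows from Theorem 1 and from Theorem 3, which applies along every subsequence.

With full information, exponential weights chooses distributions $p_s$ with $\sum_s(X^{(s)}_{i^*}-\langle p_s,X^{(s)}\rangle)\le U$ for every reward sequence [3, Theorem 2.2]. If $I_s\sim p_s$, then $R$ differs from this sum by a martingale with increments in $[-2,2]$. Azuma's inequality gives $V_\delta^{\rm full}\le U+\sqrt{8T\ln(1/\delta)}$.

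Conversely, take $K$ independent Bernoulli$(1/2)$ arms and raise a random one by $h\rho$, where $h<1$. By Lemma 6, it is played at most $T/L$ times with probability $1-o(1)$. Then $R\ge(h-o(1))U$. ∎

The same argument shows that the minimax expected regret with full information is $(1+o(1))U$.

We next show that an optimal algorithm must keep returning to smaller arms.

**Theorem 4 (Descents are necessary).** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $(2+\varepsilon)$-safe algorithm makes at least $c_0\ln(1/\varepsilon)$ descents with probability $1-o(1)$ on some sequence of instances.*

The idea is that the deep steps can be explored neither late nor early. If they are explored late, a very good arm hides there for too long. If they are explored early, a group of better arms may then become visible in the tail, and part of that exploration was wasted.

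Let $\beta=10^{-3}$. Put $\lfloor K^\beta\rfloor$ *clusters* of $\lfloor K^{1-\beta}/2\rfloor$ arms in the tail. In every round, each cluster tosses an independent fair coin. Given the coins, its arms are independent Bernoulli with mean $(1+\sqrt\beta)/2$ after heads and $(1-\sqrt\beta)/2$ after tails. Any leftover arms are independent Bernoulli$(1/2)$. This tail is flat.

Set $\eta=2\varepsilon$ and $\lambda=10^{-6}$. Call an arm *deep* if it lies in a step of depth at least $3$. Then
$$q(u)=N_1(3)-N_{1-u}(3)$$
is the time spent on deep arms during the last $uT$ rounds.

**Lemma 9.** *Fix $u\in[3\sqrt\eta/\lambda,\,1/4]$. On this staircase, a $(2+\varepsilon)$-safe algorithm satisfies $\lambda u\le q(u)\le3u/4$ with probability $1-o(1)$.*

*Proof.* Let $t=1-u$. We use Lemma 8 with $c'=2+\eta$ and $G=1/\eta$, at times $t$ and $1$. All inequalities below hold with probability $1-o(1)$.

Write $H=H_1\le3$ and $f(g)=N_1(g)-(H+g)^{-2}$, so that $f\ge0$ on $[0,G]$. From $2+\eta=H+D_1$ we get
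$$\frac{(H-1)^2}H+\int_0^Gf\le2\eta.\tag5$$
In particular, $H\le1+3\sqrt\eta$. Note also that $N_1-N_t$ is nonincreasing in $g$ and at most $u$.

*Upper bound.* Let $Y=(H_t-H)_+$. If $Y>0$, then
$$D_t\ge\int_0^2\big((H+g)^{-2}-u\big)dg+\int_2^G(H_t+g)^{-2}dg\ge\frac1H-2u-\frac Y9-\eta.$$
Substitute this into $2+\eta=(1-u)(H+Y)+D_t$, and use $H+1/H\ge2$ and $H\le3$. This gives $(8/9-u)Y\le5u+2\eta\le6u$, so $Y\le10u$. By (5),
$$q(u)\le\int_2^3(N_1-N_t)\le2\eta+\int_2^3\big[(H+g)^{-2}-(H+Y+g)^{-2}\big]dg\le2\eta+\frac Y{20}\le\frac{3u}4.$$

*Lower bound.* Let $b=\beta(1+u/2)$, so that $tb^2<\beta^2$. Choose a uniformly random cluster and increase its probability of heads by $b\rho/\sqrt\beta$. This raises the means of its arms by $b\rho$. Apply Lemma 6 to the table of coins in the first $tT$ rounds, with all other randomness as side information. Here
$$n\sigma^2/(2v)=tb^2L/\beta<\beta L.$$
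So the histories up to round $tT$ on the original and raised instances are at total variation distance $o(1)$.

Mark quantities for the raised instance with a prime. This instance is still a staircase. Lemma 8 holds for every sequence of staircases, so it applies uniformly over the chosen cluster.

Within that cluster we can hide a further arm. Increase the conditional means of one random arm by $h\rho$, where $h=1-\beta-\varepsilon/2$. Treat the coins as side information, so that $v=(1-\beta)/4$. With $n=T$,
$$n\sigma^2/(2v)=h^2L/(1-\beta)<(1-\beta)L.$$
The coupling used in Lemma 7 gives regret at least $(b+h+D_1'-o(1))U$ on this last instance. Safety implies $b+h+D_1'\le2+\varepsilon+o(1)$, and therefore
$$H'=2+\eta-D_1'\ge1+\beta u/2.\tag6$$

On the raised instance, a tail arm exceeds $1/2$ by at most $b\rho$. So $H'\le3$, and by Lemma 8,
$$D_1'\ge\int_0^GN_1'-b\big(1-N_1'(0)\big)\ge\int_0^GN_1'-2b(H'-1).$$
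As in (5), it follows that $\int_0^Gf'\le2\eta+2b(H'-1)$, where $f'(g)=N_1'(g)-(H'+g)^{-2}\ge0$.

Let $\psi(z)=\int_3^4(z+g)^{-2}dg$. Then $\psi(1)=1/20$, and the slope of $\psi$ on $[1,3]$ lies in $[-0.03,-0.007]$. Using $2b\le0.003$ and (6),
$$\int_3^4N_t'\le\int_3^4N_1'\le\psi(H')+2\eta+2b(H'-1)\le\frac1{20}+2\eta-2\lambda u.$$
The left side depends only on the history up to round $tT$. Hence the same bound holds for $\int_3^4N_t$ on the original instance. There we also have $\int_3^4N_1\ge\psi(H)\ge1/20-\sqrt\eta$. Thus
$$q(u)\ge\int_3^4(N_1-N_t)\ge2\lambda u-3\sqrt\eta\ge\lambda u.\qquad∎$$

*Proof of Theorem 4.* Let $u_k=(\lambda/2)^k/4$. For small $\varepsilon$, there are $\Omega(\ln(1/\varepsilon))$ indices $k\ge0$ with $u_k\ge3\sqrt\eta/\lambda$. With probability $1-o(1)$, the conclusion of Lemma 9 holds for all of them.

In the time window $(1-u_k,1-u_{k+1}]$, the time spent on deep arms is at least $\lambda u_k-u_{k+1}>0$. It is also at most $3u_k/4$, which is less than the length of the window. So every window contains both deep and non-deep plays. All deep arms precede all other arms. Hence every two consecutive windows contain a descent. ∎

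## 5 Conclusion and Further Work

With many arms, one-sided feedback exactly doubles the regret that can be guaranteed with high probability. An algorithm that never lowers its arm cannot attain this value, and $\Theta(\log(1/\varepsilon))$ descents are necessary and sufficient to come within a factor $1+\varepsilon$ of it. These results are asymptotic, and we have not tuned SWEEP for moderate $K$ and $T$.

We have not determined the constant for expected regret, which we only place in $[(1+\sqrt3)/2,\,2]$. Theorem 4 uses dependent arms, and we do not know whether descents are needed for independent ones. The exact constant when $\ln(1/\delta)$ is comparable to $\ln K$ is also open.

## Supplementary Material

Rewards are in their original units throughout this part.

## A Missing Proofs in Section 3.2

### A.1 Proof of Lemma 1

Let $n_0$ be the first $n\le T_0$ at which the average of some arm over the first $n$ rounds, observed or not, differs from its mean by more than $r_n$. Let $\mathcal W$ be the event that there is no such $n$. For $K\ge3$, the quantity $nr_n$ increases on $[1,T]$. Hoeffding's maximal inequality and a union bound give, for $2^k\le T_0$,
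$$\Pr\{2^k\le n_0<2^{k+1}\}\le2K\exp\Big(-\frac{2(2^kr_{2^k})^2}{2^{k+1}}\Big)=\frac2K\Big(\frac{2^k}T\Big)^2.\tag7$$
Summing over $k$ gives $\Pr\{\neg\mathcal W\}\le3/K$.

Every arm in $S$ has been observed in all rounds so far. If no deviation has occurred up to round $n$, then $i^*\in S$ and all arms in $S$ have gap at most $4r_n$. The warm-up regret up to the first deviation is therefore at most
$$1+4\sum_{n\le T_0}r_n\le8\sqrt{2LT_0}+O(\sqrt T)=(16\varepsilon+o(1))U.$$
On $\mathcal W$ we also have $r_{T_0}\le\theta-\mu_{i^*}\le3r_{T_0}$. Since $r_{T_0}=(2+o(1))\rho/\varepsilon$, all the claims about $\mathcal W$ follow.

Finally, $L+\ln(T/n)\le LT/n$ gives $r_n\le2U/n$. On the event in (7), every arm played from round $n_0$ on has gap at most $16U/2^k$. Hence $R\le17UT/2^k$. Multiplying by (7) and summing gives $\mathbb E[R\mathbf 1_{\neg\mathcal W}]\le68U/K$. ∎

### A.2 Proof of Lemma 2

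Let $\xi^{(s)}=X^{(s)}-\mu$. If $A$ contains $n$ rounds, then $Z_j(A)$ is the sum of $\xi_j^{(s)}$ over these rounds, divided by $\sqrt{nL/2}$. We first show that for every nonempty set $P$ of arms and every $n\ge L$,
$$\Big|\mathbb E\max_{j\in P}\sum_{s=1}^n\xi_j^{(s)}-\sqrt n\,\mathbb E\max_{j\in P}\Gamma_j\Big|=O(n^{1/3}L^{2/3}).\tag8$$

Let $\alpha=(L/n)^{1/3}\le1$ and $\Phi(x)=\alpha^{-1}\ln\sum_{j\in P}e^{\alpha x_j}$. This function is within $L/\alpha$ of the maximum. Let $p_j(x)$ be the probabilities proportional to $e^{\alpha x_j}$. The third derivative of $z\mapsto\Phi(x+zy)$ is $\alpha^2$ times the third central moment of $y_j$ under $p(x+zy)$. Its absolute value is at most
$$8\alpha^2\sum_jp_j(x+zy)|y_j|^3.$$
For $y=\xi^{(s)}$, this is at most $8\alpha^2$. For $y=\Gamma$ and $z\in[0,1]$, Jensen's inequality gives
$$p_j(x+z\Gamma)\le p_j(x)\exp\Big(\alpha z\Big(\Gamma_j-\sum_kp_k(x)\Gamma_k\Big)\Big).$$
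The exponent is a centered Gaussian variable of variance at most $1$. By Cauchy–Schwarz, the expected absolute third derivative is again $O(\alpha^2)$, uniformly in $x$.

Now replace the vectors $\xi^{(s)}$ one at a time by independent copies of $\Gamma$. Their first two moments agree, so by Taylor's formula each replacement changes $\mathbb E\Phi$ by $O(\alpha^2)$. The total error is $O(L/\alpha+n\alpha^2)$, which proves (8).

Since $n\ge T/M$, (1) and (8) show that eventually $|\mathbb E\max_{j\in P_i}Z_j(A)-w_i|\le\gamma/3$ for all $i$ and $A$. Changing one round changes this maximum by at most $(nL/2)^{-1/2}$. By McDiarmid's inequality,
$$\Pr\Big\{\Big|\max_{j\in P_i}Z_j(A)-w_i\Big|>2\gamma/3\Big\}\le2K^{-\gamma^2/9}.\tag9$$

We cannot afford a union bound over all arms, so we use monotonicity. Within a class, both $w_i$ and $\max_{j\in P_i}Z_j(A)$ are nondecreasing in $i$. Group the arms of each class by $\lfloor3w_i/\gamma\rfloor$, and apply (9) only to the first and last arm of each group. If neither deviates, (N1) holds for the whole group. The numbers of classes, groups and sets $A$ are bounded in terms of $\varepsilon$ and $M$.

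Each of the conditions in (N2) and (N3) fails with probability at most $2K^{-\gamma^2}$, by Hoeffding's inequality. For (N3) we condition on the past, which determines the arm of the next batch. The lemma follows with $a'=\gamma^2/10$. ∎

## B Lower Bound Proof

*Proof of Lemma 6.* Let $\Lambda_j=d\mathbb P_j/d\mathbb P_0$, which depends only on $\Xi$ and row $j$. Under $\mathbb P_j$, given $\Xi$, the variable $\ln\Lambda_j$ is a sum of $n$ independent terms. Its mean is a sum of Bernoulli divergences and is at most $(1+O(\sigma))n\sigma^2/(2v)$. Its variance is $O(n\sigma^2)=O(\ln m)$. By Chebyshev's inequality, there is a constant $r<1$ such that
$$\pi(\Xi)=\mathbb P_j\{\Lambda_j>m^r\mid\Xi\}\to0$$
uniformly in $\Xi$. This probability does not depend on $j$.

Let $\tilde\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le m^r\}$. Under $\mathbb P_0$, given $\Xi$, these variables are independent, with mean $1-\pi(\Xi)$ and variance at most $m^r$. The total variation distance is therefore
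$$\mathbb E_0\Big(1-\frac1m\sum_j\Lambda_j\Big)_+\le\mathbb E_0\Big|1-\frac1m\sum_j\tilde\Lambda_j\Big|\le\sup\pi+m^{(r-1)/2}\to0.$$
For the second claim,
$$\frac1m\sum_j\mathbb P_j\{j\in F\}\le\sup\pi+m^{r-1}\,\mathbb E_0|F|\le\sup\pi+m^{r-1}\ln m\to0.\qquad∎$$
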